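\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic,algorithm}
\usepackage{fullpage}
\floatname{algorithm}{Method}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{bound}{Bound}[section]
\newtheorem{theorem}{Theorem}[section]
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Diam}{\mathrm{Diam}}
\newcommand{\Risk}{\mathrm{Risk}}

\title{The Exact Cost of an Inexact Oracle,\\ for the Frank-Wolfe Method and for Every Other Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much accuracy the Frank-Wolfe method loses when its gradients come from an inexact oracle with error $\delta$ and curvature $C$. The known guarantee $O(C/k+k\delta)$ suggests that the errors accumulate. We show that they do not, and we give a guarantee for arbitrary step-sizes together with matching examples. We then prove that the remaining loss is unavoidable. In unrestricted dimension, the least error that any randomized method can guarantee after $k$ calls is asymptotic to $\sqrt{2\delta C}\,\coth\big(k\sqrt{\delta/(2C)}\big)$, whether one counts only gradients or only linear optimization subproblems. The Frank-Wolfe method attains this value with tuned step-sizes, and comes within five percent of it with the step-sizes $2/(k+2)$. The sharp bound extends to warm starts and to general moduli of smoothness.
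\end{abstract}

\section{Introduction}

The first-order information available to an optimization method is often imperfect, for instance because each gradient comes from an inner problem that is solved approximately. The $(\delta,L)$-oracle of Devolder, Glineur, and Nesterov \cite{dgn} is a standard model of this situation. In that model the classical gradient method has error $O(1/k+\delta)$ after $k$ iterations, whereas accelerated methods have error $O(1/k^2+k\delta)$.\medskip

Our subject is the method of Frank and Wolfe \cite{fw}, which reaches the feasible region $Q$ only through linear optimization. Freund and Grigas \cite{fg} analyzed this method for arbitrary step-size sequences. For the $(\delta,L)$-oracle and the usual step-sizes, their Theorem 5.3 gives the guarantee $O(C/k+k\delta)$, where $C=L\,\Diam_Q^2$. They concluded that the method accumulates errors even though it is not accelerated. The same guarantee is quoted in the survey \cite{brz} and is the point of comparison in the recent work of Zhao \cite{zhao}. It is, however, only an upper bound. We ask what the oracle errors really cost the Frank-Wolfe method, and how much of this cost a different method could avoid under the same assumptions.\medskip

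Our first set of results concerns arbitrary step-size sequences. In Section \ref{sec-fw} we show that the oracle errors add at most $\sqrt{2\delta C}$ to the guarantee for exact gradients, however long the method runs. The argument is short. We also construct, for each step-size sequence and each sequence of oracle errors, a problem whose error can be compared with the new guarantee term by term. In Section \ref{sec-steps} this yields the asymptotically exact worst case of the rule $2/(k+2)$. It also shows that the logarithm in the bound of \cite{fg} for simple averaging is necessary, and has the right constant.\medskip

Our second and main set of results concerns arbitrary methods. In Section \ref{sec-lower} we prove that the least error that can be guaranteed with $k$ calls is
\begin{equation}\label{coth}
(1-o(1))\,\sqrt{2\delta C}\,\coth\left(k\sqrt{\frac{\delta}{2C}}\right)
\end{equation}
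as $k\to\infty$ and $\delta/C\to0$, at any relative speed. Here $C$ is the curvature of the oracle, the affine invariant quantity through which $L\,\Diam_Q^2$ enters the analysis in \cite{fg}. The result holds if gradients are counted and $Q$ is known explicitly. It also holds if linear optimization subproblems are counted and gradients at feasible points are free. The Frank-Wolfe method attains \eqref{coth} in both senses at once. With the rule $2/(k+2)$, which uses neither $\delta$ nor $C$, it loses a factor of at most $1.05$.\medskip

Formula \eqref{coth} is one case of a general law. Suppose that a step of length $\alpha$ incurs a linearization error of at most $\omega(\alpha)$, and let $\omega^*$ be the conjugate of $\omega$. Then the optimal error follows the differential equation $\dot{\cE}=-\omega^*(\cE)$, started at the initial optimality gap. This gives sharp constants for H\"older smooth problems as well, and it measures the value of a warm start. Freund and Grigas observed that in their guarantee an initial gap $\Delta$ counts as only $2C/\Delta$ iterations, and they regarded this as a feature of the Frank-Wolfe method. We find that no method can make it count for more.\medskip

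The closest earlier lower bounds are for exact gradients and give only the order of convergence. For linear optimization calls, the sparsity arguments of Clarkson \cite{clarkson}, Jaggi \cite{jaggi}, and Lan \cite{lan} give about $C/(4k)$, against the upper bound $2C/k$; see Pokutta \cite{pokutta} for randomized methods. For gradient calls, Guzm\'an and Nemirovski \cite{gn} showed that the Frank-Wolfe method is optimal on boxes up to a logarithmic factor, for every H\"older exponent. In the other direction, Zhao \cite{zhao} obtains the error $O(L\,\Diam_Q^2/k+\delta)$ with one linear optimization per iteration, provided that the norm is Euclidean and the oracle is available outside $Q$. By Theorem \ref{thm-norm} below, some additional assumption of this kind is needed. For the more restrictive oracle of d'Aspremont \cite{daspremont}, non-accumulation was already proved in \cite{fg}; see also Hu \cite{hu}.

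\subsection{Notation}
We write $t^+:=\max\{t,0\}$ and denote coordinate vectors by $e_i$. The norm $\|\cdot\|$ is Euclidean unless stated otherwise. For a differentiable convex function $F$, let $D_F(x',x):=F(x')-F(x)-\nabla F(x)^T(x'-x)$. For a nonempty compact convex set $K$, let
\[
\phi_K(x):=\max_{g\in K}\left\{g^Tx-\tfrac12\|g\|^2\right\}.
\]
This function is convex and differentiable. Its gradient at $x$ is the maximizing $g$, which is the Euclidean projection of $x$ onto $K$.

\section{The Frank-Wolfe Method with an Inexact Oracle}\label{sec-fw}

The problem of interest is $h^*:=\max_{\lambda\in Q}h(\lambda)$, where $Q$ is a compact convex subset of a finite-dimensional space $E$, and $h$ is concave and continuous. Let $\omega:[0,\infty)\to[0,\infty)$. An affine function $\ell$ is an \emph{$\omega$-model} of $h$ at $\lambda\in Q$ if
\begin{equation}\label{model}
0\le(\ell-h)\big(\lambda+\alpha(\bar\lambda-\lambda)\big)\le\omega(\alpha)
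\qquad\text{for all }\bar\lambda\in Q,\ \alpha\in[0,1].
\end{equation}
An \emph{$\omega$-oracle} returns such a model at any given $\lambda\in Q$. Since $\ell-h$ is convex, on a polytope the second inequality only needs to be checked at the vertices $\bar\lambda$. The main example is
\[
\omega_{\delta,C}(\alpha):=\delta+\tfrac12C\alpha^2,\qquad C>0,\quad 0\le\delta<C/2 .
\]
Exact linearizations are $\omega_{0,C}$-models precisely when the curvature constant $C_{h,Q}$ of \cite{clarkson,jaggi} is at most $C$. A $(\delta,L)$-oracle for an arbitrary norm returns at $\lambda$ an affine function $\ell$ with $0\le(\ell-h)(\mu)\le\delta+\frac L2\|\mu-\lambda\|^2$ for all $\mu\in Q$. It is therefore an $\omega_{\delta,C}$-oracle with $C=L\,\Diam_Q^2$, and this is the only property of it that is used in \cite{fg}.\medskip

Method \ref{fw} states the Frank-Wolfe method in these terms. We index from zero, so that $\lambda_k$ is the iterate after $k$ calls. The choice $\bar\alpha_0=1$ corresponds to the pre-start step of \cite{fg}.

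\begin{algorithm}
\caption{Frank-Wolfe Method with Inexact Models}\label{fw}
\begin{algorithmic}
\STATE Given $\lambda_0\in Q$ and $B_0\in[h^*,\infty]$, repeat for $i=0,1,\ldots$:
\STATE 1. Obtain an $\omega_i$-model $\ell_i$ of $h$ at $\lambda_i$.
\STATE 2. Choose $\tilde\lambda_i\in\arg\max_{\lambda\in Q}\ell_i(\lambda)$, and set $B_{i+1}\gets\min\{B_i,\ell_i(\tilde\lambda_i)\}$.
\STATE 3. Set $\lambda_{i+1}\gets\lambda_i+\bar\alpha_i(\tilde\lambda_i-\lambda_i)$, where $\bar\alpha_i\in(0,1]$.
\end{algorithmic}
\end{algorithm}

Each $B_i$ is an upper bound on $h^*$. The iterates do not depend on $B_0$, so to bound the optimality gap we may take $B_0=h^*$. For a fixed $k\ge1$ define
\begin{equation}\label{weights}
\pi_i:=\prod_{j=i+1}^{k-1}(1-\bar\alpha_j)\quad(-1\le i<k),
\qquad\text{so that}\qquad
\pi_{-1}+\sum_{i=0}^{k-1}\pi_i\bar\alpha_i=1 .
\end{equation}
For $\alpha\in(0,1]$ let $\hat\omega(\alpha):=\alpha\inf_{\tau\in[\alpha,1]}\omega(\tau)/\tau$, which is at most $\omega(\alpha)$. In the main example,
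\begin{equation}\label{hat}
\hat\omega_{\delta,C}(\alpha)=\Gamma\alpha+\tfrac12C\big((\alpha-\Gamma/C)^+\big)^2,
\qquad\text{where }\Gamma:=\sqrt{2\delta C}.
\end{equation}
The first theorem is the new guarantee. We use the convention $0\cdot\infty=0$.

\begin{theorem}\label{thm-upper}
Suppose that $B_0-h(\lambda_0)\le\Delta$. For every step-size sequence and every $k\ge1$, Method \ref{fw} satisfies
\begin{equation}\label{upper}
B_k-h(\lambda_k)\le U_k:=\pi_{-1}\Delta+\sum_{i=0}^{k-1}\pi_i\,\hat\omega_i(\bar\alpha_i).
\end{equation}
\end{theorem}

The second theorem supplies examples for $\omega_i=\omega_{\delta_i,C}$. To state it, split
\[
\hat\omega_i(\bar\alpha_i)=n_i+\tfrac12m_i,\qquad
n_i:=\min\left\{2\delta_i,\ \bar\alpha_i\sqrt{2\delta_iC}\right\},\qquad
m_i:=(C\bar\alpha_i^2-2\delta_i)^+,
\]
and put $m_{-1}:=0$.

\begin{theorem}\label{thm-attain}
Fix $k\ge1$, $C>0$, the sequences $\{\bar\alpha_i\}$ and $\{\delta_i\}$, and finite numbers $\Delta,\theta\ge0$. There is a problem on a unit simplex, with $C_{h,Q}\le C$ and $h^*-h(\lambda_0)=\Delta$, and there is a run of Method \ref{fw} with $\omega_{\delta_i,C}$-oracles, such that
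\begin{equation}\label{attain}
h^*-h(\lambda_k)\ge\pi_{-1}\Delta+\sum_{i=0}^{k-1}\pi_i
\left[n_i+\frac{1-\bar\alpha_i}{2(1+\theta)^2}\min\{m_{i-1},m_i,C\theta^2\}\right].
\end{equation}
\end{theorem}

Theorem 5.3 of \cite{fg} has $\omega_i$ where \eqref{upper} has $\hat\omega_i$. It thus charges the full error $\delta_i$ to every step, however short the step is. By \eqref{weights} and \eqref{hat}, the errors in fact add at most a convex combination of zero and the numbers $\sqrt{2\delta_iC}$. If $\bar\alpha_i\to0$ and $\sum_i\bar\alpha_i=\infty$, it follows that
\begin{equation}\label{limsup}
\limsup_{k\to\infty}\ \big(h^*-h(\lambda_k)\big)\le\limsup_{i\to\infty}\sqrt{2\delta_iC}.
\end{equation}
In particular, the method converges whenever $\delta_i\to0$, no matter how slowly.\medskip

To compare the two theorems, suppose that $\delta_i$ is constant and that the step-sizes are nonincreasing. If $i\ge1$ and $\bar\alpha_i\le\theta$, the minimum in \eqref{attain} equals $m_i$. The $i$th term of \eqref{attain} is then at least $1-3\theta$ times the $i$th term of \eqref{upper}.\medskip

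The quantity $\sqrt{2\delta L}$ appears in \cite{dgn} as a bound on the gradient error at points far enough from the boundary of $Q$. Frank-Wolfe iterates often lie on the boundary, so the following proof uses only the feasible direction $\tilde\lambda_i-\lambda_i$.\medskip

\noindent{\bf Proof of Theorem \ref{thm-upper}:}
Take $\tau\in[\bar\alpha_i,1]$ and consider the longer step $\mu:=\lambda_i+\tau(\tilde\lambda_i-\lambda_i)$. By \eqref{model},
\[
h(\mu)\ge\ell_i(\mu)-\omega_i(\tau)\ge(1-\tau)h(\lambda_i)+\tau B_{i+1}-\omega_i(\tau).
\]
The point $\lambda_{i+1}$ lies between $\lambda_i$ and $\mu$, so concavity gives
\[
h(\lambda_{i+1})\ge\left(1-\frac{\bar\alpha_i}{\tau}\right)h(\lambda_i)+\frac{\bar\alpha_i}{\tau}h(\mu)
\ge(1-\bar\alpha_i)h(\lambda_i)+\bar\alpha_iB_{i+1}-\bar\alpha_i\frac{\omega_i(\tau)}{\tau}.
\]
Optimizing over $\tau$ and using $B_{i+1}\le B_i$, we obtain
\begin{equation}\label{onestep}
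B_{i+1}-h(\lambda_{i+1})\le(1-\bar\alpha_i)\big(B_i-h(\lambda_i)\big)+\hat\omega_i(\bar\alpha_i).
\end{equation}
Now \eqref{upper} follows by induction.\qed\medskip

\noindent{\bf Proof of Theorem \ref{thm-attain}:}
Choose mutually orthogonal vectors $x_0,\ldots,x_k$ with $x_k=0$ and
\[
\|x_i\|^2=\frac{\min\{m_{i-1},m_i,C\theta^2\}}{2(1+\theta)^2}\qquad(0\le i<k).
\]
Note that $x_0=0$. Let $Q$ be the unit simplex whose coordinates are labeled $\circ,0,\ldots,k-1,*$. For $0\le i<k$ define
\[
w_i:=\frac{x_{i+1}-(1-\bar\alpha_i)x_i}{\bar\alpha_i},\qquad
c_i:=\frac{n_i+(1-\bar\alpha_i)\|x_i\|^2}{\bar\alpha_i},
\]
and set $w_\circ=w_*=0$, $c_\circ=\Delta$, and $c_*=0$. Let $W$ be the matrix with columns $w_j$. Let $K$ be the ball of radius $\theta\sqrt C/(1+\theta)$ about the origin, which contains every $x_i$. We take
\[
h(\lambda):=-c^T\lambda-\phi_K(W\lambda),\qquad\lambda_0:=e_\circ .
\]
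Since $\phi_K\ge0=\phi_K(0)$, we have $h^*=h(e_*)=0$ and $h(\lambda_0)=-\Delta$. By orthogonality,
\begin{equation}\label{wnorm}
\|w_i\|^2\le\|w_i-x_i\|^2=\frac{\|x_i\|^2+\|x_{i+1}\|^2}{\bar\alpha_i^2}
\le\frac{m_i}{(1+\theta)^2\bar\alpha_i^2}\le\frac{C}{(1+\theta)^2}.
\end{equation}
Hence $\|w_j-g\|\le\sqrt C$ for every $j$ and every $g\in K$, and Proposition \ref{prop-env} gives $C_{h,Q}\le C$.

Define $\lambda_{i+1}:=(1-\bar\alpha_i)\lambda_i+\bar\alpha_ie_i$. Then $W\lambda_i=x_i$ and $e_i^T\lambda_i=0$. The $i$th oracle returns the exact linearization of $h$, except at $\lambda_i$, where it adds the function $\lambda\mapsto(n_i/\bar\alpha_i)e_i^T\lambda$. Call the result $\ell_i$. The added function is nonnegative on $Q$, and it vanishes on the segments from $\lambda_i$ to the vertices other than $e_i$. So \eqref{model} remains to be checked only for $\bar\lambda=e_i$. As $\nabla\phi_K(x_i)=x_i$, Proposition \ref{prop-env} and \eqref{wnorm} bound the model error there by $n_it+\frac12m_it^2$, where $t:=\alpha/\bar\alpha_i$. If $m_i=0$, this is at most $\alpha\sqrt{2\delta_iC}$. If $m_i>0$, it equals $\delta_i(2t-t^2)+\frac12C\alpha^2$. In both cases it is at most $\omega_{\delta_i,C}(\alpha)$.

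The $i$th coefficient of $-\ell_i$ is $c_i+x_i^Tw_i-n_i/\bar\alpha_i=0$. For $j\ne i$, the $j$th coefficient is $c_j+x_i^Tw_j\ge0$. Thus $e_i$ maximizes $\ell_i$ over $Q$, and $\{\lambda_i\}$ is a run of Method \ref{fw}. Finally,
\[
h^*-h(\lambda_k)\ge c^T\lambda_k=\pi_{-1}\Delta+\sum_{i=0}^{k-1}\pi_i\bar\alpha_ic_i ,
\]
which is \eqref{attain}.\qed

\section{Sharp Guarantees for Specific Step-size Sequences}\label{sec-steps}

We now specialize to three step-size rules. In the first two subsections $\omega_i=\omega_{\delta,C}$ for all $i$, and the \emph{worst-case error} is the supremum of $h^*-h(\lambda_k)$ over all problems, oracles, and runs.

\subsection{The Standard Step-size Sequence}

\begin{bound}\label{bd-standard}
If $\bar\alpha_i=2/(i+2)$ for $i\ge0$, then for all $k\ge1$,
\begin{equation}\label{standard}
B_k-h(\lambda_k)\le S_k:=
\begin{cases}
\dfrac{2C}{k}+\dfrac{k\delta}{3}&\text{if }k^2\delta\le2C,\\[2ex]
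\sqrt{2\delta C}\left(1+\dfrac{2C}{3k^2\delta}\right)&\text{otherwise.}
\end{cases}
\end{equation}
The worst-case error is $(1-O(k^{-1/2}))S_k$, uniformly in $\delta$ and $C$.
\end{bound}

A term proportional to $k\delta$ is therefore really present, but only while it is at most a third of the term $2C/k$. The sequence $S_k$ decreases to $\sqrt{2\delta C}$.\medskip

\noindent{\bf Proof of Bound \ref{bd-standard}:}
Here $\pi_i=\frac{(i+1)(i+2)}{k(k+1)}$. The function $P(t):=\big((1-\frac{\Gamma t}{2C})^+\big)^2$ is nonincreasing on $[0,\infty)$ and takes values in $[0,1]$. By \eqref{weights} and \eqref{hat},
\[
U_k=\Gamma+\frac{2C}{k(k+1)}\sum_{i=0}^{k-1}\frac{i+1}{i+2}P(i+2)
\le\Gamma+\frac{2C}{k^2}\int_0^kP(t)\,dt=S_k .
\]
This proves \eqref{standard}. The sum above is at least $\int_0^kP(t)\,dt-2-\ln(k+1)$, so $S_k-U_k=O(C\ln(k+1)/k^2)$.

Now apply Theorem \ref{thm-attain} with $\theta\in(0,1)$. At most $2/\theta$ indices have $\bar\alpha_i>\theta$, and for each of them $\frac12\pi_im_i\le2C/k^2$. The worst-case error is therefore at least $(1-3\theta)U_k-4C/(\theta k^2)$. Take $\theta=k^{-1/2}$ for $k\ge2$, and use $S_k\ge2C/k$.\qed

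\subsection{Simple Averaging}

\begin{bound}\label{bd-average}
If $\bar\alpha_i=1/(i+1)$ for $i\ge0$, then for all $k\ge1$,
\[
B_k-h(\lambda_k)\le\frac{C(1+\ln k)}{2k}+\sqrt{2\delta C}.
\]
With exact gradients, the worst-case error is $(1+o(1))\,C\ln(k)/(2k)$.
\end{bound}

Thus the guarantee on the bound gap in \cite[Bound 3.2]{fg} is asymptotically exact.\medskip

\noindent{\bf Proof of Bound \ref{bd-average}:}
Here $\pi_i=(i+1)/k$, so \eqref{hat} gives $U_k\le\Gamma+\frac{C}{2k}\sum_{j=1}^k\frac1j$. For $\delta=0$ the models in the proof of Theorem \ref{thm-attain} are exact. For any fixed $\theta\in(0,1)$, that theorem gives an error of at least $(1-3\theta)\frac{C}{2k}\sum_{1/\theta\le j\le k}\frac1j$.\qed

\subsection{Step-sizes Tuned to the Oracle and to a Warm Start}

We call $\omega$ \emph{regular} if it is continuously differentiable, $\omega'$ increases strictly from $0$ to $\infty$, the ratio $\omega(\alpha)/\alpha^2$ is nonincreasing, and $\omega(1)<\omega'(1)$. For regular $\omega$ and $s\ge0$ define
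\[
\omega^*(s):=\max_{\alpha\ge0}\{\alpha s-\omega(\alpha)\},\qquad
\alpha^*(s):=(\omega')^{-1}(s),\qquad
\Gamma:=\inf_{\alpha>0}\frac{\omega(\alpha)}{\alpha}.
\]
The maximum is attained at $\alpha^*(s)$, and $\omega^*(s)>0$ exactly when $s>\Gamma$. For $\Delta\in(\Gamma,\infty]$ and $t\ge0$, define $\cE(t,\Delta)\in(\Gamma,\Delta]$ by
\begin{equation}\label{curve}
\int_{\cE(t,\Delta)}^{\Delta}\frac{ds}{\omega^*(s)}=t .
\end{equation}
This is the solution of $\dot\cE=-\omega^*(\cE)$ that starts at $\Delta$; see Proposition \ref{prop-ode}. The modulus $\omega_{\delta,C}$ is regular, with $\Gamma=\sqrt{2\delta C}$ as before and $\omega^*(s)=(s^2-\Gamma^2)/(2C)$. For $\delta>0$ this gives
\begin{equation}\label{closed}
\cE(k,\Delta)=\Gamma\,\frac{\Delta+\Gamma\tanh T}{\Gamma+\Delta\tanh T},\qquad
\cE(k,\infty)=\Gamma\coth T,\qquad\text{where }T:=k\sqrt{\frac{\delta}{2C}}.
\end{equation}
The H\"older modulus $\omega(\alpha)=\frac{C}{1+\nu}\alpha^{1+\nu}$ with $\nu\in(0,1]$ is also regular, and for it
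\begin{equation}\label{holder}
\cE(k,\Delta)=C\left(\Big(\frac C\Delta\Big)^{1/\nu}+\frac{k}{1+\nu}\right)^{-\nu}.
\end{equation}

\begin{bound}\label{bd-tuned}
Let $\omega_i=\omega$ be regular, and let $B_0-h(\lambda_0)\le\Delta$ with $\Delta\in(\Gamma,\infty]$. If $\bar\alpha_i=\alpha^*\big(\min\{\cE(i,\Delta),\omega'(1)\}\big)$ for $i\ge0$, then for all $k\ge0$,
\[
B_k-h(\lambda_k)\le\cE(k,\Delta).
\]
\end{bound}

For $\nu=1$, formula \eqref{holder} is the warm-start guarantee of \cite[Bound 4.1]{fg}. The order $k^{-\nu}$ is known for all $\nu$; see Nesterov \cite{nesterov}. Bound \ref{bd-tuned} merely optimizes the usual one-step estimate. We state it because the next section shows that it cannot be improved.\medskip

\noindent{\bf Proof of Bound \ref{bd-tuned}:}
Assume the claim for $i$, and let $s:=\min\{\cE(i,\Delta),\omega'(1)\}$. Then $s>\Gamma$, because $\omega'(1)>\omega(1)\ge\Gamma$. Either $s=\cE(i,\Delta)$ or $\bar\alpha_i=1$. In both cases \eqref{onestep} gives
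\[
B_{i+1}-h(\lambda_{i+1})\le(1-\bar\alpha_i)s+\omega(\bar\alpha_i)=s-\omega^*(s)\le\cE(1,s)\le\cE(i+1,\Delta).
\]
The last two inequalities follow from \eqref{curve}, since $\omega^*$ is nondecreasing and $s\le\cE(i,\Delta)$.\qed

\section{Lower Bounds for Arbitrary Methods}\label{sec-lower}

Fix a regular $\omega$ and $\Delta\in(\Gamma,\infty]$. An \emph{instance} consists of a problem of any finite dimension, a point $\lambda_0\in Q$ with $h^*-h(\lambda_0)\le\Delta$, an $\omega$-oracle, and a linear optimization oracle for $Q$. A \emph{method} is any measurable, possibly randomized, rule for making finitely many calls and then returning a point. It is told $E$, $\lambda_0$, $\omega$, $\Delta$, and also $h^*$. It may optimize any linear function over $Q$. It may call the $\omega$-oracle at any point of $E$, and it receives the answer ``infeasible'' at points outside $Q$. The error of the output $\lambda$ is $h^*-h(\lambda)$ if $\lambda\in Q$, and $\infty$ otherwise. We consider the infimum over methods of the worst-case expected error under two budgets:
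\begin{itemize}
\item $\Risk_1(k,\Delta)$: the set $Q$ is given explicitly, and the $\omega$-oracle is called at most $k$ times;
\item $\Risk_2(k,\Delta)$: the $\omega$-oracle is free, and at most $k$ linear optimization calls are made.
\end{itemize}

\begin{theorem}\label{thm-main}
Let $k\ge1$, and let $\theta>0$ satisfy $\alpha^*\big(\min\{\Delta,\cE(k,\Delta)/\theta\}\big)\le\theta^3$. Then
\[
(1-25\theta)\,\cE(k,\Delta)\le\Risk_j(k,\Delta)\le\cE(k,\Delta)\qquad\text{for }j=1,2 .
\]
\end{theorem}

The second theorem concerns the original $(\delta,L)$-oracle, which is defined by a norm.

\begin{theorem}\label{thm-norm}
Let $\delta,L>0$ and $k\ge1$. Consider problems on unit simplices of arbitrary dimension, with a $(\delta,L)$-oracle for the $\ell_1$ norm. Every method that calls this oracle at most $k$ times has worst-case expected error at least $\sqrt{2\delta L}\,\Diam_Q=2\sqrt{2\delta L}$.
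\end{theorem}

Let us discuss these results. For $\omega_{\delta,C}$ we have $\alpha^*(s)=s/C$, so we may take $\theta=(\cE(k,\Delta)/C)^{1/4}$. Since $\cE(k,\infty)\le2C/k+\sqrt{2\delta C}$, this proves \eqref{coth}. Moreover, Proposition \ref{prop-five} gives
\[
S_k\le1.05\,\cE(k,\infty)\qquad\text{for all }k,\ \delta,\ C .
\]
So the standard step-sizes are asymptotically within five percent of every method, including methods that know $\delta$, $C$, $k$, and $h^*$. For the H\"older modulus we may take $\theta=(\cE(k,\Delta)/C)^{1/(1+3\nu)}$, and so \eqref{holder} is sharp too.\medskip

By \eqref{curve} we have $\cE(k,\Delta)=\cE(k+t,\infty)$ with $t=\int_\Delta^\infty ds/\omega^*(s)$. In this sense a warm start is worth $t$ calls to an optimal method. For $\omega_{0,C}$ this number is $2C/\Delta$.\medskip

Theorem \ref{thm-norm} shows that the limit in \eqref{limsup} is the best dimension-free guarantee in the normed model as well, including its constant. There is no conflict with the $O(1/k+\delta)$ rate of proximal methods. That rate involves the range of a prox function, which on the simplex grows with the dimension.

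\subsection{A Function That Reveals One Coordinate at a Time}

Both theorems rest on one construction. It uses a chain of linear pieces in the manner of Nemirovski and Yudin \cite{ny}, and smooths their maximum as in \cite{gn} and Drori \cite{drori}. The difficulty is to smooth without losing a constant factor in the modulus, in the objective value, or in the number of pieces. We do this by splitting the triangular all-ones matrix into two Toeplitz factors, one of which has columns of nearly unit length. Toeplitz factorizations of this matrix with rational generating functions are used for a different purpose in private counting \cite{dmpst}.\medskip

Let $0<\theta\le1/25$, and let $\eps_0>\Gamma$ satisfy $\alpha^*(\eps_0)\le\theta^3$. Define
\[
\gamma_i:=\omega^*(\eps_i),\qquad\eps_{i+1}:=\eps_i-\gamma_i,\qquad
\sigma_i:=\frac{\sqrt{2\gamma_i}}{\eps_i},\qquad p:=1-\theta^3,\qquad q:=1-\theta^2 .
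\]
The definition of $\omega^*$ gives $\gamma_i\le\alpha^*(\eps_i)\eps_i$ and $\gamma_{i+1}\ge(1-\alpha^*(\eps_i))\gamma_i$. By induction, $\{\eps_i\}$ and $\{\gamma_i\}$ are positive and nonincreasing, and
\begin{equation}\label{slow}
\eps_{i+1}\ge p\,\eps_i,\qquad\gamma_{i+1}\ge p\,\gamma_i,\qquad
\sigma_{i+1}^2\ge p\,\sigma_i^2,\qquad\sigma_i^2\le2\theta^3/\eps_i .
\end{equation}
Put $a_0:=1$, $a_t:=(p-q)p^{t-1}$ for $t\ge1$, and $b_t:=\theta+(1-\theta)q^t$ for $t\ge0$. In $\mathbb R^{k+1}$, with coordinates $0,\ldots,k$, define the nonnegative vectors
\[
\xi_m:=\eps_m\sum_{i=0}^mb_{m-i}\,\sigma_i\,e_i,\qquad
w_j:=\sum_{i=j}^k\frac{a_{i-j}}{\sigma_i}\,e_i\qquad(0\le m,j\le k),
\qquad w_{k+1}:=0 .
\]

\begin{proposition}\label{prop-vectors}
These vectors have the following properties:
\begin{itemize}
\item[(i)] $\xi_m^Tw_j=\eps_m$ if $j\le m$, and $\xi_m^Tw_j=0$ otherwise;
\item[(ii)] $\|w_j\|^2\le(1+\theta)/\sigma_j^2$;
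\item[(iii)] $\|\xi_m\|^2\le5\theta\eps_m$;
\item[(iv)] $(\xi_m-\xi_{m+1})^T\xi_l\le(1+7\theta)\gamma_m$ for $l\le m<k$.
\end{itemize}
\end{proposition}

\begin{proof}
The generating functions of $\{a_t\}$ and $\{b_t\}$ are $\frac{1-qx}{1-px}$ and $\frac{1-px}{(1-x)(1-qx)}$. Their product is $\frac1{1-x}$, which proves (i). For (ii), use \eqref{slow} and $p-q=\theta^2(1-\theta)$ to get
\[
\sigma_j^2\|w_j\|^2\le\sum_{t\ge0}a_t^2p^{-t}=1+\frac{(p-q)^2}{p(1-p)}=1+\frac{\theta(1-\theta)^2}{p}\le1+\theta .
\]
For (iii), we have $b_t^2\le\theta+q^{2t}$ by convexity. Also $\sigma_i^2\le2/\eps_{i+1}-2/\eps_i$, so $\sum_{i\le m}\sigma_i^2\le2/(p\eps_m)$. Since $q^2/p\le q$,
\[
\frac{\|\xi_m\|^2}{\eps_m^2}\le\theta\sum_{i\le m}\sigma_i^2+\sigma_m^2\sum_{t\ge0}(q^2/p)^t
\le\frac{2\theta}{p\eps_m}+\frac{\sigma_m^2}{\theta^2}\le\frac{5\theta}{\eps_m}.
\]
For (iv), note that $b_t-b_{t+1}=(p-q)q^t$. Hence for $i\le m$ the $i$th coordinate of $\xi_m-\xi_{m+1}$ is
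\[
\gamma_m\sigma_ib_{m+1-i}+(p-q)\,\eps_m\sigma_iq^{m-i}.
\]
Because $b_{m+1-i}\le b_{l-i}$ for $i\le l$, the first summand contributes at most $\gamma_m\|\xi_l\|^2/\eps_l\le5\theta\gamma_m$ to the inner product with $\xi_l$. By \eqref{slow}, the second contributes
\begin{align*}
(p-q)\,\eps_m\eps_l\sum_{t=0}^lq^{m-l+t}b_t\sigma_{l-t}^2
&\le(p-q)\,\eps_m^2\sigma_m^2\,(q/p^2)^{m-l}\sum_{t\ge0}(q/p)^tb_t\\
&\le2\gamma_m(p-q)\left[\frac{\theta}{p-q}+\frac{1-\theta}{p-q^2}\right]\le(1+2\theta)\gamma_m .
\end{align*}
Here we used $q\le p^2$ and $p-q^2=(2+\theta)(p-q)$.
\end{proof}

Let $\Sigma$ be the unit simplex with coordinates $0,\ldots,k+1$, and for $z\in\mathbb R^{k+2}$ write $Z_m:=z_0+\cdots+z_m$. Let $W$ be the matrix with columns $w_0,\ldots,w_{k+1}$. With $\kappa:=1+8\theta$ and $M:=\kappa(1+6\theta)$, define
\[
K_m:=\mathrm{conv}\{0,\xi_0,\ldots,\xi_m\},\qquad
F_m(z):=M^{-2}\phi_{K_m}(\kappa Wz),\qquad F:=F_k .
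\]
By Proposition \ref{prop-vectors}(i) we have $\xi_l^TWz=\eps_lZ_l$. Therefore \emph{$F_m$ depends on $z$ only through $Z_0,\ldots,Z_m$.} Finally, let $\eta:=\theta\gamma_k/(2\eps_0)$, so that $0<\eta\le\theta/2$.

\begin{proposition}\label{prop-function}
For all $z,\bar z\in\Sigma$, $\alpha\in[0,1]$, and $0\le m\le k$:
\begin{itemize}
\item[(i)] $0=F(e_{k+1})\le F(z)\le\eps_0$;
\item[(ii)] if $Z_k\ge1-\eta$, then $F(z)\ge(1-23\theta)\eps_k$;
\item[(iii)] if $Z_m\ge1-\eta$, then $F$ and $F_m$ have the same value and gradient at $z$;
\item[(iv)] $D_F(z+\alpha(\bar z-z),z)\le\omega(\alpha)$;
\item[(v)] $D_F(\bar z,z)\le\frac12\eps_0\|\bar z-z\|_1$.
\end{itemize}
\end{proposition}

\begin{proof}
Write $x:=\kappa Wz$, and note that $1-20\theta\le\kappa/M^2\le1$. Part (i) holds because $0\in K_k$, $w_{k+1}=0$, and $g^Tx\le\kappa\eps_0$ for $g\in K_k$. For (ii), the choice $g=\xi_k$ gives
\[
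F(z)\ge M^{-2}\left(\kappa(1-\eta)-\tfrac52\theta\right)\eps_k\ge(1-20\theta)(1-3\theta)\eps_k .
\]

For (iii), let $g$ be the projection of $x$ onto $K_m$, so that $(x-g)^T(g'-g)\le0$ for all $g'\in K_m$. For $m\le j<k$, Proposition \ref{prop-vectors}(iv) gives
\begin{align*}
(x-g)^T(\xi_{j+1}-\xi_j)&=\kappa(\eps_{j+1}Z_{j+1}-\eps_jZ_j)+g^T(\xi_j-\xi_{j+1})\\
&\le\kappa(\eta\eps_j-\gamma_j)+(1+7\theta)\gamma_j=\kappa\eta\eps_j-\theta\gamma_j\le0 .
\end{align*}
Consequently $(x-g)^T(\xi_j-g)\le0$ for $j>m$ as well. So $g$ is also the projection of $x$ onto $K_k$, which proves (iii).

For (iv), by convexity we may assume that $\bar z=e_j$. Let $g$ and $g'$ be the projections of $x$ and $x+\alpha(\kappa w_j-x)$ onto $K_k$. Put
\[
d:=\|g'-g\|,\qquad s:=\max_{0\le i\le k}\ \min\{\eps_i,\ d/\sigma_i\}.
\]
If $j\le k$, then $g^Tw_j$ and $g'^Tw_j$ both lie in $[0,\eps_j]$. Together with Proposition \ref{prop-vectors}(ii) this gives $(g'-g)^Tw_j\le(1+\theta)s$, an inequality that is trivial for $j=k+1$. Next, we have $g^Tg'\ge0$, $\|g\|^2\le5\theta\eps_0$, and $\|g\|\sigma_0\le\sqrt{10}\,\theta^2\le5\theta$. Hence
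\[
g^T(g-g')\le\min\{\|g\|^2,\ \|g\|d\}\le5\theta s .
\]
Adding these estimates yields $(g'-g)^T(\kappa w_j-g)\le Ms$. By Proposition \ref{prop-env},
\[
D_F(z+\alpha(e_j-z),z)\le\alpha\frac sM-\frac{d^2}{2M^2}
\le\omega(\alpha)+\omega^*\!\left(\frac sM\right)-\frac{d^2}{2M^2}.
\]
Let $i$ attain the maximum that defines $s$. Then $s/M\le\eps_i$ and $\sigma_is\le d$. By Proposition \ref{prop-ode}(i), $\omega^*(s/M)\le\frac12\sigma_i^2(s/M)^2\le d^2/(2M^2)$. This proves (iv).

For (v), let $g$ and $g'$ now be the projections of $x$ and $\kappa W\bar z$ onto $K_k$. Convexity gives $D_F(\bar z,z)\le\kappa M^{-2}(g'-g)^TW(\bar z-z)$. For $i<j$, both $g^T(w_i-w_j)$ and $g'^T(w_i-w_j)$ lie in $[0,\eps_0]$, so $|(g'-g)^T(w_i-w_j)|\le\eps_0$. The claim follows because $\bar z-z$ is $\frac12\|\bar z-z\|_1$ times a convex combination of vectors $e_i-e_j$.
\end{proof}

\subsection{Hiding the Coordinates}

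It remains to place $F$ in a problem where each counted call uncovers only one more of the sums $Z_m$.

\begin{proposition}\label{prop-hide}
Let $\beta\in(0,1)$. For each of the two budgets there is a random instance of the form $h=-F\circ z$, with $z(\cdot)$ affine, $z(Q)=\Sigma$, and exact linearizations as models, on which every method has error at least $(1-23\theta)\eps_k$ with probability at least $1-\beta$. For the first budget, $Q$ is a fixed unit simplex and $z(\cdot)$ is nonexpansive in the $\ell_1$ norm.
\end{proposition}

By Proposition \ref{prop-function}(i) and (iv), such an instance has $h^*=0$ and initial gap at most $\eps_0$, and its linearizations are $\omega$-models. As is customary for randomized methods (see, e.g., \cite{ws}), the proof compares the true run with a simulated run whose answers reveal less. We may assume that the method is defined, and respects its budget, on every sequence of answers.

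\begin{proof}
Write $h_m:=-F_m\circ z$, and let $Z_m(\lambda)$ denote the partial sums of $z(\lambda)$.

\emph{First budget.} Choose an integer $N\ge(k+1)/(\beta\eta)$. Let $Q$ be the unit simplex whose coordinates are the words in $\{1,\ldots,N\}^{k+1}$, and let $\lambda_0$ be its barycenter. Since $Q$ is known, we may assume that the method makes exactly $k$ queries $\mu_0,\ldots,\mu_{k-1}\in Q$ and returns $\mu_k\in Q$. Draw a word $v$ uniformly at random. Let $z_j(\lambda)$ be the total weight that $\lambda$ gives to the words whose longest common prefix with $v$ has length $j$. Then $Z_m(\lambda)$ is the weight of the words that do not begin with $v_1\cdots v_{m+1}$. Thus $h_m$ depends only on $v_1,\ldots,v_{m+1}$.

In the simulated run, answer the query $\mu_m$ with the linearization of $h_m$. Then $\mu_m$ is determined by the random seed of the method and by $v_1,\ldots,v_m$. So $1-Z_m(\mu_m)$ has expectation at most $1/N$. By Markov's inequality, with probability at least $1-\beta$ we have $Z_m(\mu_m)\ge1-\eta$ for all $m=0,\ldots,k$. On this event the simulated run is the true run by Proposition \ref{prop-function}(iii), and part (ii) bounds the error.\medskip

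\emph{Second budget.} Let $E=\mathbb R^{3k+4}$, and draw a uniformly random orthonormal system $(u_j,u_j',u_j'')_{j=1}^{k+1}$. Choose $\rho\in(0,1)$ so small that, in each dimension up to $3k+4$, the first coordinate of a uniformly random unit vector has absolute value at least $\rho$ with probability at least $1-\beta/k$. Set $R_{k+1}:=1$ and $R_j:=(k+2+R_{j+1})/\rho$ for $j=k,\ldots,1$. Define
\[
v_0:=0,\qquad v_j^\pm:=u_1+\cdots+u_j+u_j'\pm R_ju_j''\qquad(1\le j\le k+1).
\]
Let $Q_m$ be the convex hull of the points with index at most $m$, and take $Q:=Q_{k+1}$ and $\lambda_0:=0$. The linear optimization oracle returns the first maximizer in the list $v_0,v_1^+,v_1^-,v_2^+,\ldots$. Define $z(\cdot)$ by $Z_m(\lambda):=1-u_{m+1}^T\lambda$ for $0\le m\le k$, and $Z_{k+1}:=1$. This map sends the points with index $j$ to $e_j$. In particular, $Z_m=1$ on $Q_m$.

For $0\le m\le k$, let $V_m$ be the span of $u_{m+1}$ and of $u_j,u_j',u_j''$ for $j\le m$. Let $\cF_m$ be the $\sigma$-field generated by these vectors and the seed. Both $Q_m$ and $h_m$ are $\cF_m$-measurable. Given $\cF_m$, the remaining vectors form a uniformly random orthonormal system in $V_m^\perp$, and they span a hyperplane of $V_m^\perp$.

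In the simulated run, suppose that $m$ linear optimization calls have been made. Answer a query at $\lambda$ with the linearization of $h_m$ if $\lambda\in Q_m$, and with ``infeasible'' otherwise. Answer the next linear optimization call with the first maximizer among the listed points of index at most $m+1$. By induction on $m$, every action of the method at this stage is $\cF_m$-measurable. We check that both kinds of answers are correct.

First let $\lambda$ be $\cF_m$-measurable. If $\lambda\in Q\setminus Q_m$, then $\lambda^Tu_j'>0$ for some $j>m$. So the component of $\lambda$ in $V_m^\perp$ is nonzero and lies in the random hyperplane just described. This has probability zero. There are at most countably many queries, so almost surely every feasible query or output at this stage lies in $Q_m$. By Proposition \ref{prop-function}(iii), the answers to these queries are correct.

Next let $c$ be the objective vector of linear optimization call number $m+1\le k$, and let $c^\perp$ be its component in $V_m^\perp$. With probability at least $1-\beta/k$ we have $|c^Tu_{m+1}''|\ge\rho\|c^\perp\|$. Put $y:=u_1+\cdots+u_{m+1}$, so that $v_j^\pm-y\in V_m^\perp$ for $j>m$. On this event, for every $j\ge m+2$,
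\[
\max_\pm\ c^T(v_{m+1}^\pm-y)\ge(\rho R_{m+1}-1)\|c^\perp\|=(k+1+R_{m+2})\|c^\perp\|\ge c^T(v_j^\pm-y).
\]
Hence the first maximizer in the whole list has index at most $m+1$, and the simulated answer is correct.

Thus, with probability at least $1-\beta$, the two runs coincide and the output is either infeasible or in $Q_k$. Proposition \ref{prop-function}(ii) completes the proof.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm-main}:}
Method \ref{fw} respects both budgets, so the upper bound is Bound \ref{bd-tuned}. For the lower bound we may assume that $\theta\le1/25$. Take $\eps_0:=\min\{\Delta,\cE(k,\Delta)/\theta\}$, which is finite and exceeds $\Gamma$. Letting $\beta\to0$ in Proposition \ref{prop-hide} gives $\Risk_j(k,\Delta)\ge(1-23\theta)\eps_k$.

By \eqref{slow}, $\int_{\eps_{i+1}}^{\eps_i}ds/\omega^*(s)\le\gamma_i/\gamma_{i+1}\le1/p$. Summing over $i<k$ and applying Proposition \ref{prop-ode}(ii) and (iii), we find
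\[
\eps_k\ge\cE(k/p,\eps_0)\ge p\,\cE(k,\eps_0)\ge\frac{p}{1+\theta}\,\cE(k,\Delta)\ge(1-2\theta)\,\cE(k,\Delta).
\]
(The third inequality is immediate when $\eps_0=\Delta$.) The result follows from $(1-23\theta)(1-2\theta)\ge1-25\theta$.\qed\medskip

\noindent{\bf Proof of Theorem \ref{thm-norm}:}
Use the construction for the first budget, with $\eps_0:=2\sqrt{2\delta L}$ and the auxiliary modulus $\omega:=\omega_{0,\,\eps_0/\theta^3}$. By Proposition \ref{prop-function}(v), the linearization $\ell$ of $h$ at $\lambda$ satisfies
\[
0\le(\ell-h)(\mu)\le\sqrt{2\delta L}\,\|\mu-\lambda\|_1\le\delta+\tfrac L2\|\mu-\lambda\|_1^2
\qquad\text{for all }\mu\in Q .
\]
So the linearizations form a $(\delta,L)$-oracle. By Proposition \ref{prop-hide} and \eqref{slow}, the worst-case expected error is at least $(1-\beta)(1-23\theta)(1-\theta^3)^k\eps_0$. Let $\beta$ and $\theta$ tend to zero.\qed

\section{Summary/Conclusions}

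The errors of an inexact oracle do not accumulate in the Frank-Wolfe method. They impose an accuracy floor of $\sqrt{2\delta C}$, which the usual step-sizes approach without any tuning (Sections \ref{sec-fw} and \ref{sec-steps}). If the affine invariant condition \eqref{model} is all that is assumed, then no method has a lower floor or approaches it asymptotically faster, from either a cold or a warm start (Section \ref{sec-lower}).\medskip

Our examples have dimension that grows with $k$, and for the first budget it is exponentially large. The examples that involve linear optimization also rely on the way ties are broken. We leave two questions open. For oracles defined by a norm we have identified the optimal floor, but we do not know whether the whole curve \eqref{coth} remains optimal with $C=L\,\Diam_Q^2$. Also, for $\delta>0$ the objectives of Section \ref{sec-lower}, unlike those of Theorem \ref{thm-attain}, may have $C_{h,Q}>C$, as the oracle model permits. It would be interesting to know how much a general method can gain from the additional promise that $C_{h,Q}\le C$.

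\appendix
\section{Appendix}

\begin{proposition}\label{prop-env}
Let $x':=x+\alpha(w-x)$ with $\alpha\in[0,1]$, and let $g$ and $g'$ be the projections of $x$ and $x'$ onto $K$. Then
\[
D_{\phi_K}(x',x)\le\alpha(g'-g)^T(w-g)-\tfrac12\|g'-g\|^2\le\tfrac12\alpha^2\|w-g\|^2 .
\]
\end{proposition}

\begin{proof}
Substituting the maximizers gives $D_{\phi_K}(x',x)=(g'-g)^T(x'-g)-\frac12\|g'-g\|^2$. We have $x'-g=(1-\alpha)(x-g)+\alpha(w-g)$, and $(g'-g)^T(x-g)\le0$ because $g$ is the projection of $x$. This proves the first inequality. The second follows by completing the square.
\end{proof}

\begin{proposition}\label{prop-ode}
Let $\omega$ be regular. Then \eqref{curve} has a unique solution, and:
\begin{itemize}
\item[(i)] $\omega^*(rs)\le r^2\omega^*(s)$ for $s\ge0$ and $r\in[0,1]$;
\item[(ii)] $\cE(t/p,\Delta)\ge p\,\cE(t,\Delta)$ for $p\in(0,1]$;
\item[(iii)] $1/\cE(t,\Delta')\le1/\cE(t,\Delta)+1/\Delta'$ for $\Gamma<\Delta'\le\Delta$.
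\end{itemize}
\end{proposition}

\begin{proof}
For $r\in(0,1]$, regularity gives $\omega(r\alpha)\ge r^2\omega(\alpha)$. Hence $\omega^*(rs)=\max_{\alpha\ge0}\{r^2\alpha s-\omega(r\alpha)\}\le r^2\omega^*(s)$. Since also $\omega^*(0)\le0$, this proves (i). By (i), the integral in \eqref{curve} converges at infinity. It diverges at $\Gamma$, because $\omega^*$ is locally Lipschitz and vanishes there. So $\cE$ is well defined.

The function $y(t):=1/\cE(t,\Delta)$ is nonnegative and increasing. For $t>0$ it satisfies $y'=\psi(y)$, where $\psi(y):=y^2\omega^*(1/y)$ is nonincreasing by (i). Thus $y$ is concave, and so $y(t)\ge p\,y(t/p)$, which is (ii). The corresponding function $\tilde y$ for $\Delta'$ satisfies $\tilde y\ge y$. Therefore $\tilde y-y$ is nonincreasing, and (iii) follows.
\end{proof}

\begin{proposition}\label{prop-five}
For $\omega=\omega_{\delta,C}$ and all $k\ge1$, we have $S_k\le1.05\,\cE(k,\infty)$.
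\end{proposition}

\begin{proof}
If $\delta=0$, then $S_k=\cE(k,\infty)=2C/k$. Otherwise let $T$ be as in \eqref{closed}. If $T\le1$, then $S_k/\Gamma=1/T+T/3$, while
\[
\coth T=\frac1T+\sum_{n\ge1}\frac{2T}{T^2+n^2\pi^2}\ge\frac1T+\frac T3-\frac{T^3}{45}.
\]
Hence $S_k/\Gamma\le\coth T+\frac1{45}\le1.05\coth T$.

If $T\ge1$, then $S_k/\Gamma=1+1/(3T^2)$ and $\coth T\ge1+2e^{-2T}$. It therefore suffices to show that $\chi(T):=e^{2T}\big(\frac1{3T^2}-\frac1{20}\big)\le2.1$. Now $\chi'(T)=2e^{2T}\big(\frac{T-1}{3T^3}-\frac1{20}\big)<0$, since $\frac{T-1}{3T^3}\le\frac4{81}$. Finally, $\chi(1)=17e^2/60<2.1$.
\end{proof}

\end{document}
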